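# Beyond Log-Normality: Lévy Limits and the Lyapunov Spectrum of Deep Sparse Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully connected Leaky ReLU network with He initialization preserves the size of its input up to a depth proportional to its width $d$. At that depth the output norm is log-normal. We ask whether this remains true when each neuron reads only $k$ randomly chosen neurons. There are two explicit thresholds $k_1<k_2$. For $k>k_2$ the dense picture survives with new constants. For $k_1<k<k_2$ the Lyapunov exponent still tends to zero, but the admissible depth drops to $d^{\kappa-1}$ for an explicit $\kappa\in(1,2)$. On this scale the log-norm converges to a pure-jump Lévy process, even for Gaussian weights. The Jacobian has exactly $k$ finite Lyapunov exponents, and for every $k>k_1$ we find the asymptotics of all of them, including the constants.

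## 1 Introduction

An initialization scheme has to carry a signal through many layers without changing its size too much. He initialization [10] does this by choosing the weight variance from the *fan-in*, the number of inputs of a neuron. In a fully connected layer the fan-in equals the width, so the theory of such layers does not separate the roles of these two numbers.

Consider the bias-free network of width $d$ given by
$$X_\ell=\phi(W_\ell X_{\ell-1}),\qquad X_0=x_0,\qquad \phi(x)=\max(x,\alpha x),\quad\alpha\neq0. \tag{1}$$
Kogler, Schwarz and Kittle [13] proved a law of large numbers and a central limit theorem for $\log|X_\ell|$. For dense Gaussian He initialization they found the Lyapunov exponent
$$\lambda_{\rm He}=-\frac{C_\alpha}{4d}+O(d^{-2}),\qquad C_\alpha=\frac{5-2\alpha^2+5\alpha^4}{(1+\alpha^2)^2}. \tag{2}$$
The signal therefore survives for order $d$ layers. At such depths its norm is asymptotically log-normal [9].

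We keep the fan-in $k$ fixed and let the width grow. How deep can the network now be, and what is the law of its output?

**Depth Scale.** There are thresholds $k_1<k_2$ determined by $\alpha$ and the weight law. For $k<k_1$, a standard moment bound shows that no width prevents exponential decay. For $k>k_1$ we prove that the signal survives to a depth of order
$$d^{\kappa-1}\quad(k_1<k<k_2),\qquad d/\log d\quad(k=k_2),\qquad d\quad(k>k_2).$$
For Gaussian weights with $\alpha=0.01$ and $k=5$, this depth is about $d^{0.45}$.

**Lévy Limit.** For $k_1<k<k_2$, the process $\log(|X_\ell|^2/|x_0|^2)$ converges on this scale to a Lévy process $L$ with
$$\mathbb E\,e^{-sL_t}=\exp\Big(t\,\frac{\Gamma(\frac12+\kappa)}{\Gamma(\frac12)}\,\frac{\Gamma(s+\kappa)}{\Gamma(s)}\Big).$$
It jumps upwards and has no Gaussian component. The jumps come from the wiring, since the weights may be Gaussian or bounded.

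**Lyapunov Spectrum.** The leading Lyapunov exponents of dense Gaussian products are asymptotically equally spaced [16]. For $k_1<k<k_2$ we show that $\lambda_1+\dots+\lambda_m$ is instead asymptotically proportional to $\Gamma(\frac m2+\kappa)/\Gamma(\frac m2)$.

**Outline and Contributions.**

- **Limit law:** We identify the joint depth–width limit of the activation norm and of $m$-dimensional volumes under the Jacobian (Theorem 3.3).
- **Asymptotic formulas:** We find the sharp asymptotics of every finite Lyapunov exponent (Theorem 3.4).
- **Initialization:** We determine the depth at which He initialization fails and the correction that makes the top exponent zero (Section 4).

The proofs are in the appendix.

## 2 Related Work

**Dense networks and matrix products.** Besides [13], the closest result is the log-normal limit of Hanin and Nica [9]. We use their observation that sign symmetry makes the activation pattern independent of the weights. Newman [16] computed the Lyapunov spectrum of Gaussian products, and Haas et al. [8] treat gated Gaussian layers. Ahn [1] proved a Brownian limit for the top singular values of unitarily invariant products. None of these models has bounded fan-in.

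**Sparse products and polymers.** Cook and Derrida [6] related the top exponent of large sparse random matrices to polymers on trees and predicted its infinite-width limit. In our range $k>k_1$ that limit is zero. We study the rate at which it is approached, the fluctuations, and the remaining exponents. Comets, Moreno and Ramírez [5] obtain a Lévy limit for polymers on the complete graph, where the weights themselves are stable.

**Semi-pushed fronts.** An intermediate regime with anomalous powers of the population size was predicted for travelling waves by Birzu, Hallatschek and Korolev [3]. Tourniaire [17] proved a stable branching limit for a model of such fronts in which particles evolve independently. Our range $k_1<k<k_2$ is the analogue for products of signed matrices. The limit process is known from the Lamperti representation of stable branching processes [14].

## 3 Limit Theorems for Sparse Leaky ReLU Networks

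**Probabilistic Setup and Notation.** The following assumption holds throughout.

**Assumption 3.1.** Fix $k\ge2$ and a symmetric random variable $w$ with a bounded density, $\mathbb Ew^2=1$ and $\mathbb Ew^6<\infty$. Let $d\ge2k$.

1. All rows of the $d\times d$ matrices $W_1,W_2,\dots$ are independent.
2. Each row is supported on a uniformly chosen set of $k$ columns. Its entries there are independent copies of $\sigma_{\rm He}w$, where $\sigma_{\rm He}^2=2/(k(1+\alpha^2))$.
3. The input $x_0$ is deterministic and has no zero coordinate.

Almost surely no preactivation vanishes. The Jacobian $J_\ell=\partial X_\ell/\partial x_0$ therefore exists, and $X_\ell=J_\ell x_0$. Our matrices can be singular, so the law of large numbers of [13] does not apply. It is replaced by the following statement.

**Proposition 3.2.** There are real numbers $\lambda_1\ge\dots\ge\lambda_k$, independent of $x_0$, such that almost surely
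$$\tfrac1\ell\log|X_\ell|\to\lambda_1,\qquad \tfrac1\ell\log s_j(J_\ell)\to\lambda_j\quad(1\le j\le k),$$
where $s_j$ is the $j$-th largest singular value. Almost surely $s_{k+1}(J_\ell)=0$ for all large $\ell$.

**Thresholds.** Let $\theta$ be independent of $w$ and equal to $2/(1+\alpha^2)$ or $2\alpha^2/(1+\alpha^2)$, each with probability $\frac12$. Put
$$\xi=\theta w^2,\qquad\psi(q)=\log\big(k^{1-q}\,\mathbb E\xi^q\big),\qquad k_1=e^{\mathbb E[\xi\log\xi]},\qquad k_2=\mathbb E\xi^2 .$$
Jensen's inequality gives $1<k_1<k_2$. The function $\psi$ is strictly convex, with $\psi(1)=0$, $\psi'(1)=\log(k_1/k)$ and $\psi(2)=\log(k_2/k)$.

For $0<q\le1$, averaging over the signs of the weights and using concavity gives
$$\mathbb E\sum_i|X_{\ell,i}|^{2q}\le e^{\ell\psi(q)}\sum_i|x_{0,i}|^{2q}.$$
Hence $\lambda_1\le\psi(q)/2q$. If $k<k_1$, this bound is negative for $q$ close to $1$ and does not depend on $d$.

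From now on, $k>k_1$. If $k<k_2$, let $\kappa$ be the zero of $\psi$ in $(1,2)$. If $k\ge k_2$, let $\kappa=2$.

The constants in our results involve the nonnegative mean-one solutions of
$$R\overset{\rm law}=\sum_{r=1}^k\frac{\theta w_r^2}{k}R_r,\qquad Q\overset{\rm law}=\sum_{r=1}^{P}\frac{\xi_r}{k}Q_r,\qquad P\sim\mathrm{Poisson}(k). \tag{3}$$
Subscripts denote copies, and all variables on each right side are independent. These equations describe the tree of ancestors and the tree of descendants of a neuron. Writing either one as $Z\overset{\rm law}=\sum_rT_rZ_r$, set
$$b_Z=\mathbb E\Big[\Big(\sum_rT_rZ_r\Big)^\kappa-\sum_r(T_rZ_r)^\kappa\Big].$$
By Theorem B.1 the solutions exist and $0<b_Z<\infty$. For $\kappa=2$ we have $b_Q=1$ and $b_R=(1-\frac1k)\mathbb E\theta^2$. The inverse depth scale is
$$\varepsilon_d=\begin{cases}\dfrac{2^\kappa\,\Gamma(-\kappa)\,b_Rb_Q}{\psi'(\kappa)}\;d^{1-\kappa},&k_1<k<k_2,\\[2mm] \dfrac{2b_R}{\psi'(2)}\,\dfrac{\log d}{d},&k=k_2,\\[2mm] \dfrac{2k\,b_R}{k-k_2}\,\dfrac1d,&k>k_2.\end{cases} \tag{4}$$
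Let $\delta=\lim_{d\to\infty}(d\varepsilon_d)^{-1}$. Then $0\le\delta<\frac12$, and $\delta=0$ unless $k>k_2$. With $(s)_\kappa=\Gamma(s+\kappa)/\Gamma(s)$, define
$$\Psi_m(s)=\Big(\frac m2\Big)_\kappa(s)_\kappa-\frac\delta2\,ms(ms+1).$$

**Lévy Limit and Lyapunov Spectrum.** These are our main results.

**Theorem 3.3 (Lévy limit).** Let $k>k_1$ and $m\ge1$. For each $d$, let $Y_0\in\mathbb R^{d\times m}$ be deterministic with orthonormal columns, and suppose that its largest entry in absolute value tends to $0$. If $d\to\infty$ and $\varepsilon_d\ell\to t\in[0,\infty)$, then
$$\log\det\big(Y_0^TJ_\ell^TJ_\ell Y_0\big)\longrightarrow L^{(m)}_t$$
in distribution, jointly for finitely many $t$. Here $L^{(m)}$ is the Lévy process with $\mathbb Ee^{-sL^{(m)}_t}=e^{t\Psi_m(s)}$ for $\operatorname{Re}s\ge0$.

In particular, if $\|x_0\|_\infty/|x_0|\to0$, then $\log(|X_\ell|^2/|x_0|^2)\to L_t^{(1)}$.

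For $k\ge k_2$ the limit is a Brownian motion with drift. For $k<k_2$ it has no Gaussian part, and its Lévy measure is
$$\frac{(m/2)_\kappa}{\Gamma(-\kappa)}\,\frac{e^y}{(e^y-1)^{1+\kappa}}\,dy,\qquad y>0.$$

In the next theorem the depth tends to infinity first. This requires control of arbitrarily rare configurations, so it does not follow from Theorem 3.3.

**Theorem 3.4 (Lyapunov spectrum).** Let $k>k_1$ and $1\le j\le k$. As $d\to\infty$,
$$\lambda_j\sim-\frac{\varepsilon_d}2\left[\Gamma(\kappa)\Big(\Big(\frac j2\Big)_\kappa-\Big(\frac{j-1}2\Big)_\kappa\Big)-\frac\delta2\right],$$
where $(0)_\kappa=0$.

Since $3\,\mathbb E\theta^2=1+C_\alpha$, for $k>k_2$ this reads
$$\lambda_j\sim-\frac1{4d}\left(\frac{2j+1}3\cdot\frac{(1+C_\alpha)(k-1)}{k-k_2}-1\right).$$
For $j=1$ the constant tends to that of (2) as $k\to\infty$. For $k_1<k\le k_2$ the limiting ratios of the exponents depend on $\kappa$ alone. For example,
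$$\frac{\lambda_2}{\lambda_1}\to\frac{\sqrt\pi\,\Gamma(\kappa+1)}{\Gamma(\kappa+\frac12)}-1 .$$

## 4 Initialization of Sparse Networks

**Formulas for the Thresholds.** We have
$$\mathbb E\xi^q=\frac{2^{q-1}(1+|\alpha|^{2q})}{(1+\alpha^2)^q}\,\mathbb E|w|^{2q}.$$
The last factor is $2^q\Gamma(q+\frac12)/\sqrt\pi$ for Gaussian weights and $3^q/(2q+1)$ for uniform weights. This gives the following rounded values.

| Weights | $\alpha$ | $k_1$ | $k_2$ | Fan-ins with a pure-jump limit |
|---|---|---|---|---|
| Gaussian | 0.1 | 3.92 | 5.88 | $k=4$ ($\kappa\approx1.03$), $k=5$ ($\kappa\approx1.52$) |
| Gaussian | 0.01 | 4.14 | 5.999 | $k=5$ ($\kappa\approx1.45$) |
| Uniform | 0.1 | 2.91 | 3.53 | $k=3$ ($\kappa\approx1.10$) |

**He and Lyapunov Initialization.** The Lyapunov initialization of [13] chooses the scale at which the top exponent vanishes. By homogeneity this is $\sigma_{\rm crit}=\sigma_{\rm He}e^{-\lambda_1}$.

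**Corollary 4.1.** Let $k>k_1$, $|x_0|=1$ and $\|x_0\|_\infty\to0$ as $d\to\infty$.

1. Under He initialization, $|X_\ell|\to1$ in probability if $\varepsilon_d\ell\to0$, and $|X_\ell|\to0$ in probability if $\varepsilon_d\ell\to\infty$.
2. We have $\sigma_{\rm crit}/\sigma_{\rm He}=1+(\frac12\Psi_1'(0)+o(1))\varepsilon_d$. With this scale, $\log|X_\ell|^2\to L^{(1)}_t-\mathbb EL_t^{(1)}$ in distribution if $\varepsilon_d\ell\to t$.

*Proof.* Only the case $\varepsilon_d\ell\to\infty$ is not immediate from the theorems. Under He initialization $|X_\ell|^2$ is a martingale, so $\mathbb E\min(|X_\ell|^2,1)$ is nonincreasing in $\ell$. Its upper limit is therefore at most $\mathbb E\min(e^{L^{(1)}_t},1)$ for every $t$. This tends to $0$ as $t\to\infty$, because $\mathbb EL^{(1)}_1=-\Psi_1'(0)<0$. ∎

## 5 Limitations and Extensions

**Other wirings and parameters.** We assume that the wiring is uniform and independent across layers. Structured sparsity, sparse orthogonal layers and the boundary case $k=k_1$ are not covered. The asymptotics are not uniform as $k_1$ or $k_2$ approaches $k$.

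**Training.** All results concern the network at initialization. We have run no training experiments.

## 6 Conclusion

Width and fan-in play different roles at initialization. When $k>k_1$, increasing the width drives the Lyapunov exponent of He initialization to zero, and the fan-in determines how fast. Between the two thresholds the admissible depth is a fractional power of the width. In that range neither the log-normal law nor the equal spacing of the leading exponents carries over from dense networks.

## A Organization of the Appendix

Appendix B states two results from the literature. Appendix C analyzes one block of layers and proves Theorem 3.3. Appendix D proves Proposition 3.2 and Theorem 3.4.

Constants $c,C>0$ depend only on $k$, $\alpha$, $m$ and the law of $w$. In asymptotic statements $d$ is large. We write $N$ for a standard Gaussian vector in $\mathbb R^m$, independent of everything else.

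## B Cascades and Triangular Arrays

**Theorem B.1** ([15, Theorems 2.1 and 2.2], [11, Theorem 4.2]). Let $(T_r)$ be a finite random family of positive weights with $\mathbb E\sum T_r=1$. Suppose that $\mathbb E\sum T_r^p<1$ and $\mathbb E(\sum T_r)^p<\infty$ for some $p>1$. Then $Z\overset{\rm law}=\sum T_rZ_r$ has a unique nonnegative solution of mean one, and $\mathbb EZ^p<\infty$.

Suppose in addition that the $\log T_r$ are nonarithmetic and that, for some $\kappa>p$,
$$\mathbb E\sum T_r^\kappa=1,\qquad \mathbb E\Big(\sum T_r\Big)^\kappa<\infty,\qquad \mathbb E\sum T_r^\kappa\log^+T_r<\infty.$$
Then
$$\lim_{x\to\infty}x^\kappa\,\mathbb P(Z>x)=\frac{\mathbb E[(\sum T_rZ_r)^\kappa-\sum(T_rZ_r)^\kappa]}{\kappa\,\mathbb E\sum T_r^\kappa\log T_r}\in(0,\infty).$$

Both equations in (3) have $\mathbb E\sum T_r^q=e^{\psi(q)}$. Thus $R,Q\in L^p$ for $p<\kappa$. If $k>k_2$, then $Q\in L^2$, and (3) gives $\mathbb EQ^2=k/(k-k_2)$.

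Put $\Lambda=\theta Q/k$, with independent factors, and $\tau=\mathbb E(\theta/k)^\kappa$. We obtain
$$\mathbb P(\Lambda>x)\sim\frac{\tau b_Q}{\kappa\psi'(\kappa)}\,x^{-\kappa}\quad(k\le k_2),\qquad \mathbb E\Lambda^2=\frac{\tau k}{k-k_2}\quad(k>k_2). \tag{5}$$

**Theorem B.2** (follows from [12, Theorem 15.14 and Corollary 15.16]). Let $\mu_d$ be probability measures on a Euclidean space, and let $r_d\to\infty$. Suppose that $\mu_d^{*r_d}$ converges weakly to a mean-zero infinitely divisible law with Gaussian covariance $\mathsf S$ and Lévy measure $\Pi$. Then for every bounded continuous $\varphi$ that is $C^2$ near $0$,
$$r_d\int(\varphi-\varphi(0))\,d\mu_d\to\mathcal L\varphi,$$
where
$$\mathcal L\varphi=\tfrac12\operatorname{tr}\big(\mathsf S\nabla^2\varphi(0)\big)+\int\big(\varphi(x)-\varphi(0)-\langle\nabla\varphi(0),x\rangle\big)\Pi(dx).$$

## C Proof of the Lévy Limit

### C.1 Idea of the proof

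A jump of the norm builds up over many layers, so it is not visible in the one-layer change of $|X_\ell|^2$. We therefore weight the squared activation of each neuron by an independent copy of $Q$, which stands for its contribution to all later layers.

The Laplace transform of this weighted norm obeys an exact one-layer identity and changes only by $O(\varepsilon_d)$. We identify the change to leading order and sum it over a block of layers. This gives the generator of the limit process.

### C.2 Reduction to independent matrices

Let $A_1,A_2,\dots$ be independent $d\times d$ matrices whose rows are independent copies of $\sqrt{\theta/k}\,\sum_{r=1}^kw_re_{j_r}^T$. Here $(j_1,\dots,j_k)$ is a uniform tuple of distinct indices.

**Lemma C.1** (cf. [9]). With $B_\ell=A_\ell\cdots A_1$, the processes $(J_\ell^TJ_\ell)_\ell$ and $(B_\ell^TB_\ell)_\ell$ have the same law.

*Proof.* Let $D_\ell=\operatorname{diag}\phi'(W_\ell X_{\ell-1})$. Let $E_0=\mathrm{Id}$, and let $E_1,E_2,\dots$ be independent uniform diagonal sign matrices. The product of the matrices $E_\ell D_\ell W_\ell E_{\ell-1}$ is $E_\ell J_\ell$.

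Condition on the past. Let $v$ be a row of $W_\ell$ and $\epsilon$ the corresponding sign in $E_\ell$. The map $(v,\epsilon)\mapsto(-v,-\epsilon)$ preserves the law, fixes $\epsilon v$, and reverses the sign of $\langle v,X_{\ell-1}\rangle$. That sign is therefore uniform and independent of $\epsilon v$. By symmetry of $w$, the conditional law of $E_\ell D_\ell W_\ell E_{\ell-1}$ is that of $A_1$. ∎

From now on we study $Y_t=B_tY_0\in\mathbb R^{d\times m}$, with rows $y_{t,i}$. Put $G_t=Y_t^TY_t$ and $V_t=\log\det G_t$. Given the past $\mathcal F_t$, the rows of $Y_{t+1}$ are independent copies of
$$\sqrt{\theta/k}\,\sum_rw_r\,y_{t,j_r}. \tag{6}$$
In particular, $G_t$ is a martingale.

### C.3 An exact identity

For $v=(v_1,\dots,v_k)\in(\mathbb R^m)^k$ and $1<q\le2$, define
$$K(v)=\mathbb E\Big[\sum_r\big(1-e^{-|w_rv_r|^2}\big)-\big(1-e^{-|\sum_rw_rv_r|^2}\big)\Big],$$
$$K_q(v)=\mathbb E\Big[\Big|\sum_rw_rv_r\Big|^{2q}-\sum_r|w_rv_r|^{2q}\Big].$$

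**Lemma C.2.**

1. $0\le K(v)\le C\sum_{r<s}(|v_r|^2\wedge1)(|v_s|^2\wedge1)$.
2. $|K(v)-\frac12K_2(v)|\le C\max_r|v_r|^6$.
3. For $1<q<2$ we have $\int_0^\infty K(\sqrt x\,v)\,x^{-1-q}dx=\Gamma(-q)K_q(v)$, and $0\le K_q(v)\le C_q\sum_{r<s}|v_r|^q|v_s|^q$.

*Proof.* Put $c_r=\mathbb E_w\cos(\sqrt2\,w\langle N,v_r\rangle)\in[-1,1]$. Since $e^{-|z|^2}=\mathbb Ee^{i\sqrt2\langle N,z\rangle}$,
$$K(v)=\mathbb E\Big[\sum_r(1-c_r)-\Big(1-\prod_rc_r\Big)\Big]=\mathbb E\sum_s(1-c_s)\Big(1-\prod_{r<s}c_r\Big).$$
Now $0\le1-\prod_{r<s}c_r\le\sum_{r<s}(1-c_r)$ and $1-c_r\le\min(|N|^2|v_r|^2,2)$. This proves part 1.

Let $\chi(x)=e^{-x}-1+x$. The linear terms cancel in expectation, so
$$K(v)=\mathbb E\Big[\chi\big(|\textstyle\sum_r w_rv_r|^2\big)-\sum_r\chi\big(|w_rv_r|^2\big)\Big].$$
Part 2 follows from $|\chi(x)-x^2/2|\le x^3$. The identity in part 3 follows from
$$\int_0^\infty\chi(xy)\,x^{-1-q}dx=\Gamma(-q)\,y^q. \tag{7}$$
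The bounds on $K_q$ follow by integrating part 1. ∎

Let $g(s)=-\log\mathbb Ee^{-sQ}$. By (3),
$$g(s)=k\,\mathbb E\big[1-e^{-sw^2\Lambda}\big]. \tag{8}$$
For a positive semidefinite $m\times m$ matrix $U$, put
$$\Sigma_t=\sum_ig(y_{t,i}^TUy_{t,i}),\qquad\Omega_t=d\;\mathbb E_{\Lambda,j}\,K\big(\sqrt\Lambda\,U^{1/2}y_{t,j_1},\dots,\sqrt\Lambda\,U^{1/2}y_{t,j_k}\big).$$

**Lemma C.3.** For all $Y_t$ and $U$,
$$\mathbb E\big[e^{-\Sigma_{t+1}}\mid\mathcal F_t\big]=\Big(1-\frac{\Sigma_t-\Omega_t}d\Big)^d, \tag{9}$$
$$0\le\Omega_t\le C\varepsilon_d(1+\Sigma_t^2),\qquad\Sigma_t-\Omega_t\ge\frac{\Sigma_t}{2k}, \tag{10}$$
$$\Big|\mathbb E\big[e^{-\Sigma_{t+1}}\mid\mathcal F_t\big]-e^{-\Sigma_t}\Big|\le C\varepsilon_d. \tag{11}$$

*Proof.* By (8) and the definition of $K$,
$$\frac{\Sigma_t-\Omega_t}d=\mathbb E\Big[1-\exp\Big(-\Lambda\Big|\sum_rw_rU^{1/2}y_{t,j_r}\Big|^2\Big)\;\Big|\;\mathcal F_t\Big].$$
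By (6), the right side equals $1-\mathbb E[e^{-g(y_{t+1,1}^TUy_{t+1,1})}\mid\mathcal F_t]$. Independence of the rows gives (9).

The sum of the terms with $r\ge2$ is symmetric. With conditional probability at least $\frac12$, adding it does not shorten the term $r=1$. Together with (8), this gives the last bound in (10).

The function $\eta(x)=\mathbb E\min(x(\Lambda\vee1)^2,1)$ is increasing and concave, and (5) gives $d\,\eta(d^{-2})\le C\varepsilon_d$. Hence
$$d\,\eta(x/d^2)\le C\varepsilon_d(1+x). \tag{12}$$
Put $s_i=\min(y_{t,i}^TUy_{t,i},1)$. As $g$ is increasing and concave, $\sum_is_i\le\Sigma_t/g(1)$. Lemma C.2(1) and Jensen's inequality give
$$\Omega_t\le\frac Cd\sum_{i,j}\eta(s_is_j)\le Cd\,\eta\big(C\Sigma_t^2/d^2\big).$$
This completes (10).

Finally, let $x=\Sigma_t-\Omega_t\in[0,d]$. Then $0\le e^{-x}-(1-x/d)^d\le x^2e^{-x}/d$ and $0\le e^{-x}-e^{-\Sigma_t}\le\Omega_te^{-x}$. Since $1/d\le C\varepsilon_d$, (10) implies (11). ∎

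### C.4 Delocalization

Fix the parameters
$$a=\tfrac9{20}(\kappa-1),\quad p=1+2a,\quad n_0=\lceil\log^2d\rceil,\quad n=\lfloor d^{4(\kappa-1)/5}\rfloor,\quad h=n\varepsilon_d .$$
Then $1<p<\kappa$, so $\psi(p)<0$. Moreover $h=d^{-(\kappa-1)/5+o(1)}$. Each of $h$, $nd^{-2a}$ and $d^{-a/2}/h$ therefore decays like a power of $d$.

Let $M_t=\sum_i|y_{t,i}|^{2p}$. From $s-s^p\,\mathbb EQ^p\le g(s)\le s$ we get
$$0\le\operatorname{tr}(UG_t)-\Sigma_t\le C\|U\|^pM_t. \tag{13}$$

Call $Y\in\mathbb R^{d\times m}$ *flat* if it has rank $m$ and the rows $y_i$ of $Y(Y^TY)^{-1/2}$ satisfy $\sum_i|y_i|^{2p}\le d^{-a}$. The dynamics commutes with right multiplication. Statements for $G_0=\mathrm{Id}$ can thus be applied, after normalizing, at any stopping time at which $Y_t$ has rank $m$.

**Lemma C.4.** If $G_0=\mathrm{Id}$ and $t\le n$, then
$$\mathbb EM_t\le e^{t\psi(p)}M_0+Cd^{-2a},\qquad\mathbb E\|G_t-\mathrm{Id}\|^p\le C(M_0+nd^{-2a}).$$

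*Proof.* By (6), Lemma C.2(3) and Jensen's inequality,
$$\mathbb E[M_{t+1}\mid\mathcal F_t]\le e^{\psi(p)}M_t+Cd\Big(\frac1d\sum_i|y_{t,i}|^p\Big)^2\le e^{\psi(p)}M_t+Cd^{-2a}(\operatorname{tr}G_t)^p.$$
With $\mu=\max_{t\le n}\mathbb E(\operatorname{tr}G_t)^p<\infty$, this gives $\mathbb EM_t\le e^{t\psi(p)}M_0+Cd^{-2a}\mu$.

Martingale differences $\zeta_i$ satisfy $\mathbb E|\sum\zeta_i|^p\le2\sum\mathbb E|\zeta_i|^p$ [2]. Apply this to each entry of $G_t$, revealing one row at a time:
$$\mathbb E\|G_t-\mathrm{Id}\|^p\le C\sum_{s=1}^t\mathbb EM_s\le C(M_0+nd^{-2a}\mu).$$
Since $M_0\le m$, we obtain $\mu\le C+Cnd^{-2a}\mu$, and hence $\mu\le C$. ∎

**Lemma C.5.** Let $G_0=\mathrm{Id}$.

1. If $Y_0$ is flat and $t\le n$, then $G_t\succeq\frac12\mathrm{Id}$ with probability at least $1-Cd^{-10}$.
2. If $Y_0$ is flat and $n_0\le t\le n$, then $Y_t$ is flat with probability at least $1-Cd^{-a}$.
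3. For any $Y_0$, the matrix $Y_{n_0}$ is flat with probability at least $c$.

*Proof.* (1) Take a unit vector $v$ and $U=uvv^T$, with $u=\log^2d$. By (13), $\Sigma_0\ge u-1$. Using (9) and (10), and distinguishing whether $\Sigma_t\le2ku$, we get
$$\mathbb E[e^{-\Sigma_{t+1}}\mid\mathcal F_t]\le e^{-\Sigma_t+\Omega_t}\le e^{C\varepsilon_du^2}e^{-\Sigma_t}+e^{-u}.$$
As $hu^2\to0$, iteration gives $\mathbb Ee^{-u\,v^TG_tv}\le\mathbb Ee^{-\Sigma_t}\le Cne^{-u}$. Thus
$$\mathbb P\big(v^TG_tv\le\tfrac34\big)\le Cne^{-u/4}.$$
Take a union bound over a $d^{-11}$-net of the unit sphere of $\mathbb R^m$ of polynomial size. Since $\mathbb P(\operatorname{tr}G_t>d^{10})\le md^{-10}$, the claim follows.

(2) Lemma C.4 gives $\mathbb EM_t\le Cd^{-2a}$. Combine Markov's inequality with part 1.

(3) Let $S=\sum_iQ_i\,y_{0,i}y_{0,i}^T$, so that $\mathbb Ee^{-\operatorname{tr}US}=e^{-\Sigma_0}$. Along any sequence of initial matrices, (11), (13) and Lemma C.4 give
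$$\mathbb Ee^{-\operatorname{tr}UG_{n_0}}-\mathbb Ee^{-\operatorname{tr}US}\to0\qquad(U\succeq0).$$
Both matrices are positive semidefinite with mean $\mathrm{Id}$. They are therefore tight and have the same subsequential limit laws.

The matrix $S'=\sum_i(Q_i\wedge1)\,y_{0,i}y_{0,i}^T$ satisfies $S'\preceq S$ and $S'\preceq\mathrm{Id}$. By the Cauchy–Binet formula, $\mathbb E\det S'=c_0:=(\mathbb E[Q\wedge1])^m>0$. Hence $S\succeq\frac{c_0}2\mathrm{Id}$ with probability at least $\frac{c_0}2$.

It follows that, for large $d$, we have $G_{n_0}\succeq\frac{c_0}4\mathrm{Id}$ with probability at least $\frac{c_0}4$. Markov's inequality for $M_{n_0}$ finishes the proof. ∎

**Lemma C.6.** Let $Y_0$ be flat with $G_0=\mathrm{Id}$, and let $2n_0\le t\le n$, both chosen arbitrarily for each $d$. Then the empirical law of the vectors $\sqrt d\,y_{t,i}$ converges weakly, in probability, to the law $\nu_*$ of $\sqrt R\,N$.

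*Proof.* Let $\mathcal T\nu$ be the law of $\sqrt{\theta/k}\sum_rw_rz_r$ for independent $z_r\sim\nu$. The map $\mathcal T$ is weakly continuous, and $\mathcal T\nu_*=\nu_*$ by (3).

Consider the empirical laws at the times $t-j$, for fixed $j\ge0$. By Lemma C.4, their $2p$-th moments have bounded expectation, and their second moment matrices tend to $\mathrm{Id}$ in probability. They are therefore jointly tight. Any subsequential limit in law $(\nu_j)_{j\ge0}$ satisfies
$$\int zz^Td\nu_j=\mathrm{Id},\qquad\mathbb E\int|z|^{2p}d\nu_j\le C,\qquad\nu_j=\mathcal T\nu_{j+1}.$$
The last identity holds because the rows (6) are conditionally independent, and sampling $k$ indices with or without replacement differs by $O(1/d)$ in total variation. In particular, each $\nu_j$ is symmetric.

We use the Fourier metric $\varrho(\nu,\nu')=\sup_{\zeta\ne0}|\hat\nu(\zeta)-\hat\nu'(\zeta)|/|\zeta|^{2p}$ of [7]. The bound $|\cos x-1+x^2/2|\le C|x|^{2p}$ gives $\mathbb E\varrho(\nu_j,\nu_*)\le C$. Since
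$$\widehat{\mathcal T\nu}(\zeta)=\mathbb E\prod_r\hat\nu\big(\sqrt{\theta/k}\,w_r\zeta\big),$$
the map $\mathcal T$ contracts $\varrho$ by the factor $e^{\psi(p)}<1$. Hence $\mathbb E\varrho(\nu_0,\nu_*)\le Ce^{j\psi(p)}$ for every $j$, and $\nu_0=\nu_*$. ∎

### C.5 One block of layers

In this subsection $Y_0$ is flat, $G_0=\mathrm{Id}$ and $n/2\le n'\le n$. Put $H=G_{n'}-\mathrm{Id}$ and $h'=n'\varepsilon_d$. The limits below hold along every sequence of such data, and hence uniformly in them.

**Proposition C.7.** For every $U\succeq0$,
$$\frac{\mathbb Ee^{-\operatorname{tr}UH}-1}{h'}\longrightarrow\Phi(U):=\mathbb E\Big(\frac{N^TUN}2\Big)^\kappa-\frac\delta2(\operatorname{tr}U)^2 .$$

*Proof.* Let $F_d(v)=(d/\varepsilon_d)\,\mathbb EK(\sqrt{\Lambda/d}\;v)$. We first show that, locally uniformly,
$$F_d(v)\to\frac{\tau}{2^\kappa b_R}K_\kappa(v). \tag{14}$$

Suppose $k<k_2$. By (5), the measures $d^\kappa\,\mathbb P(\Lambda/d\in dx)$ converge weakly on each $[x_*,\infty)$, $x_*>0$, to
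$$\frac{\tau b_Q}{\psi'(\kappa)}\,x^{-1-\kappa}dx.$$
For bounded $v$, the function $K(\sqrt x\,v)$ is jointly continuous and at most $C\min(x^2,1)$. Its integral over $(0,x_*)$ against these measures is thus $O(x_*^{2-\kappa})$. Lemma C.2(3) and (4) give (14).

Suppose $k\ge k_2$. For bounded $v$, parts 1 and 2 of Lemma C.2 give
$$\varepsilon_dF_d(v)=\frac{K_2(v)}{2d}\,\mathbb E[\Lambda^2;\Lambda\le d]+O\big(d^{-2}\,\mathbb E[\Lambda^3;\Lambda\le d]+d\,\mathbb P(\Lambda>d)\big).$$
If $k>k_2$, the error is $o(1/d)$ and the truncated moment tends to $\tau k/(k-k_2)$. If $k=k_2$, the error is $O(1/d)$ and the truncated moment is asymptotic to $\tau\log d/\psi'(2)$. In both cases (4) gives (14).

Now let $2n_0\le t\le n$. The ratio $\Omega_t/\varepsilon_d$ is the average of $F_d$ over the tuples $(\sqrt d\,U^{1/2}y_{t,j_r})_{r\le k}$ with distinct indices. By Lemma C.2(1) and (12),
$$0\le F_d(v)\le C\sum_{r<s}\big(1+|v_r|^2|v_s|^2\big).$$
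The corresponding average of $F_d^p$ is therefore bounded in probability, by Lemma C.4. This supplies the uniform integrability needed to combine (14) with Lemma C.6. In probability,
$$\frac{\Omega_t}{\varepsilon_d}\to\frac{\tau}{2^\kappa b_R}\,\mathbb EK_\kappa\big((\sqrt{R_r}\,U^{1/2}N_r)_{r\le k}\big)=\mathbb E\Big(\frac{N^TUN}2\Big)^\kappa.$$
For the equality, condition on the $R_r$ and use that $\sum_rw_r\sqrt{R_r}N_r$ has the law of $(\sum_rw_r^2R_r)^{1/2}N$.

Also $\Sigma_t\to\operatorname{tr}U$ in probability, by (13) and Lemma C.4. Expanding (9) gives
$$\varepsilon_d^{-1}\Big(\mathbb E[e^{-\Sigma_{t+1}}\mid\mathcal F_t]-e^{-\Sigma_t}\Big)\to e^{-\operatorname{tr}U}\Phi(U)$$
in probability. By (11), the convergence also holds in $L^1$, uniformly in $t$.

Sum over $t<n'$. The first $2n_0$ terms contribute $O(n_0\varepsilon_d)=o(h)$, so
$$\mathbb Ee^{-\Sigma_{n'}}-e^{-\Sigma_0}=h'\big(e^{-\operatorname{tr}U}\Phi(U)+o(1)\big).$$
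By (13), replacing $\Sigma_0$ and $\Sigma_{n'}$ by $\operatorname{tr}U$ and $\operatorname{tr}(UG_{n'})$ costs $O(d^{-a})=o(h)$. ∎

For a symmetric matrix $H$ with eigenvalues $x_1,\dots,x_m$, let
$$f(H)=\sum_i\log\max\big(1+x_i,\tfrac12\big).$$
By Lemma C.5(1), $f(H)=V_{n'}$ outside an event of probability $Cd^{-10}$. Also $\mathbb Ef(H)^2\le C$, because $\mathbb E\operatorname{tr}G_{n'}=m$.

**Proposition C.8.** For $s\in i\mathbb R$,
$$\mathbb Ee^{-sf(H)}=1+h'\Psi_m(s)+o(h),\qquad\mathbb Ef(H)=-h'\Psi_m'(0)+o(h).$$

*Proof.* The function $e^{\Phi}$ is the Laplace transform of a mean-zero infinitely divisible law $\mu_*$ on symmetric matrices. If $\kappa<2$, then by (7) this law has no Gaussian part, and its Lévy measure is given by
$$\int\varphi\,d\Pi=\mathbb E\int_0^\infty\varphi\big(\tfrac x2NN^T\big)\frac{dx}{\Gamma(-\kappa)\,x^{1+\kappa}}.$$
If $\kappa=2$, then $\Phi(U)=\frac12\operatorname{tr}U^2+(\frac14-\frac\delta2)(\operatorname{tr}U)^2$ is a positive quadratic form, and $\mu_*$ is Gaussian.

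Let $S$ be a sum of $\lfloor1/h'\rfloor$ independent copies of $H$. By Proposition C.7, $\mathbb Ee^{-\operatorname{tr}US}\to e^{\Phi(U)}$ for $U\succeq0$. After tilting by $e^{-\operatorname{tr}S}$, the moment generating functions converge near the origin, so the tilted laws converge weakly. Undoing the tilt, the law of $S$ converges vaguely to the probability measure $\mu_*$, and hence weakly. Theorem B.2 therefore applies to $\varphi=e^{-sf}$.

If $\kappa<2$, use $\det(\mathrm{Id}+\frac x2NN^T)=1+\frac x2|N|^2$ and $\mathbb E(|N|^2/2)^\kappa=(m/2)_\kappa$ to get
$$\mathcal L\varphi=\Big(\frac m2\Big)_\kappa\int_0^\infty\frac{(1+x)^{-s}-1+sx}{\Gamma(-\kappa)\,x^{1+\kappa}}\,dx=\Big(\frac m2\Big)_\kappa(s)_\kappa .$$
For real $s>0$, the integral is evaluated by averaging (7) over a Gamma$(s)$ variable $y$. The formula extends analytically to $\operatorname{Re}s>-\kappa$.

If $\kappa=2$, then
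$$\mathcal L\varphi=\partial_x^2\Big[\mathbb E\big(1+\tfrac x2|N|^2\big)^{-s}-\tfrac\delta2(1+x)^{-ms}\Big]_{x=0}=\Psi_m(s).$$
This proves the first claim. Differentiating these formulas at $s=0$ gives $\mathcal Lf=-\Psi_m'(0)$.

For the second claim, apply Theorem B.2 to $f\wedge b$ and let $b\to\infty$. On $\{H\succeq-\mathrm{Id}\}$, the function $f$ grows at most logarithmically in $\operatorname{tr}H$. Thus $(f-b)^+\le c_b\,\chi(\operatorname{tr}H)$ with $c_b\to0$. Since $\mathbb EH=0$, Proposition C.7 with $U=\mathrm{Id}$ gives $\mathbb E\chi(\operatorname{tr}H)=O(h)$. So the truncation can be removed. ∎

### C.6 Proof of Theorem 3.3

By Lemma C.1 it suffices to study $V_\ell$. The assumption on $Y_0$ gives $M_0\to0$. By Lemma C.4, $V_t\to0$ in probability for any $t\le n$, and $Y_n$ is flat with probability tending to one.

Let $\mathcal E_j$ be the event that $Y_n,Y_{2n},\dots,Y_{jn}$ are all flat. Since $d^{-a}=o(h)$, Lemma C.5 and Proposition C.8 give, for $s\in i\mathbb R$,
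$$\mathbb E\Big[e^{-s(V_{(j+1)n}-V_{jn})}\mathbf 1_{\mathcal E_{j+1}}\;\Big|\;\mathcal F_{jn}\Big]=\mathbf 1_{\mathcal E_j}\big(e^{h\Psi_m(s)}+o(h)\big).$$
The error is uniform in $j$ and in the state.

Iterate this over $O(1/h)$ blocks, allowing $s$ to depend on the block and to take finitely many values. The total error is $o(1)$. Taking $s=0$ shows that all the block endpoints are flat with probability tending to one. General $s$ gives convergence of the joint characteristic functions at multiples of $n$.

An incomplete block started from a flat state contributes $o(1)$ in probability, by Lemma C.4. The statement about $X_\ell$ is the case $Y_0=x_0/|x_0|$. ∎

## D Lyapunov Exponent Calculations

Let $m\le k$, and let $Y_0$ be a standard Gaussian matrix independent of the $A_t$.

### D.1 A bound uniform in depth

A layer may fail to read the few neurons that carry most of the signal. The next lemma bounds the resulting loss. It does not need $k>k_1$. Its first step is a version of the identical-ancestors phenomenon of Chang [4].

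**Lemma D.1.** Each $V_t$ is square integrable, and
$$\limsup_{t\to\infty}\|V_{t+1}-V_t\|_{L^2}\le C\log^2d.$$

*Proof.* View the supports of the $A_t$ as a layered directed graph. Call an interval of layers *mixing* if all neurons in its last layer have the same ancestors in its first layer.

*Step 1: mixing intervals.* Follow the descendants of one neuron. If a layer contains $z\ge1$ of them, the number $Z'$ in the next layer is binomial with parameters $d$ and
$$q=1-\binom{d-z}k\Big/\binom dk\ge1-(1-z/d)^2.$$
Let $u(z)=\frac{d-z}{z+1}\mathbf 1_{z\ge1}$. The identity $\binom dj\frac{d-j}{j+1}=\binom d{j+1}$ gives
$$\mathbb Eu(Z')\le\frac{1-q}q-d(1-q)^d\le\frac{d-z}{2z}-d(1-q)^d.$$
For $z\ge2$ this is at most $\frac34u(z)$. For $z=1$ we have $q=k/d$, and it is at most $(1-c)u(1)$.

Now $u(1)\le d$ and $u\ge1/d$ on $\{1,\dots,d-1\}$. A union bound over the starting neuron shows that an interval of length $s$ fails to be mixing with probability at most $d^3(1-c)^s$.

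*Step 2: disjoint paths.* Call two $m$-sets of neurons in different layers *linked* if they are joined by $m$ vertex-disjoint paths. Suppose that $[s,t]$ contains $m$ disjoint mixing intervals. We claim that an $m$-set $I_0$ of layer $s$ which is linked to one $m$-set of layer $t$ is linked to all of them.

Suppose it is not linked to $I$. By Menger's theorem, a set $\mathcal S$ of at most $m-1$ neurons meets every path from $I_0$ to $I$. One of the mixing intervals, say $[s',t']$, contains no neuron of $\mathcal S$.

Every neuron has $k>|\mathcal S|$ parents. We can therefore walk backwards from $I\setminus\mathcal S$ to a neuron $v$ of layer $t'$ while avoiding $\mathcal S$. Also, one of the $m$ disjoint paths from $I_0$ to layer $t$ avoids $\mathcal S$. Its neuron in layer $s'$ is an ancestor of $v$, because the interval is mixing. Concatenation gives a path from $I_0$ to $I$ that avoids $\mathcal S$, a contradiction.

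*Step 3: minors.* Let $\omega_t(I)$ be the absolute value of the minor of $Y_t$ with row set $I$. Define
$$\Delta_t=\max_I\Big|\log\omega_t(I)-\log\max_{I'}\omega_{t-1}(I')\Big|,$$
where $I'$ runs over the $m$-sets of layer $t-1$ linked to $I$. Such sets exist because $m\le k$.

Condition on the graph and the past. Up to a factor bounded above and below, the minor with row set $I$ is a multilinear form in the $m$ weight vectors of the neurons in $I$. The largest coefficient of this form in absolute value is $\max_{I'}\omega_{t-1}(I')$.

Substitute the weight vectors one at a time. Each substitution multiplies the largest coefficient by a factor that is at most $\sum_r|w_r|$. Since $w$ has a bounded density, this factor is less than $x$ with conditional probability at most $Cx$. Its logarithm thus has uniform exponential tails. In particular, all minors are almost surely nonzero. A union bound over at most $d^m$ sets gives
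$$\mathbb E[\Delta_t^2\mid\text{graph}]\le C\log^2d.$$

*Step 4: conclusion.* Let $T\le t$ be minimal such that $[t-T,t]$ contains $m$ disjoint mixing intervals. On the event $\mathcal B_t$ that there is no such $T$, set $T=t$. By Step 1, $\|T\|_{L^2}\le C\log d$, and $\mathbb P(\mathcal B_t)\to0$ as $t\to\infty$.

Put $\mathcal D_t=\log(\max_I\omega_t(I)/\min_I\omega_t(I))$. Iterating the definition of $\Delta_s$ and using Step 2, we obtain
$$\mathcal D_t\le2\sum_{t-T<s\le t}\Delta_s+\mathcal D_0\mathbf 1_{\mathcal B_t}.$$
The time $T$ depends only on the graph, and $\mathcal D_0\in L^2$. Hence $\limsup_t\|\mathcal D_t\|_{L^2}\le C\log^2d$. Finally $V_t=\log\sum_I\omega_t(I)^2$, so $|V_{t+1}-V_t|\le2(\mathcal D_t+\Delta_{t+1})$. ∎

### D.2 Proof of Proposition 3.2

By the subadditive ergodic theorem, $\frac1t\log\|\wedge^mB_t\|$ converges almost surely and in expectation to a constant in $[-\infty,\infty)$. Denote it by $\lambda_1+\dots+\lambda_m$.

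Let the columns of $O$ be the top $m$ right singular vectors of $B_t$. Then
$$|\det(O^TY_0)|\le\frac{e^{V_t/2}}{\|\wedge^mB_t\|}\le e^{V_0/2},$$
and $O^TY_0$ is a standard Gaussian matrix. Therefore
$$\frac{\mathbb EV_t}t\to2(\lambda_1+\dots+\lambda_m). \tag{15}$$
By Lemma D.1 the limit is finite for $m\le k$. With Lemma C.1, this proves the statement about $s_1,\dots,s_k$.

The vector $A_1x_0$ has independent coordinates with bounded densities. Its inner product with the top right singular vector of $A_t\cdots A_2$ thus has a density bounded uniformly in $t$. By the Borel–Cantelli lemma, $\frac1t\log|B_tx_0|\to\lambda_1$ almost surely.

Finally, with positive probability all rows of $A_t$ have the same support, in which case $A_t$ has rank at most $k$. Almost surely this happens for some $t$. ∎

### D.3 Proof of Theorem 3.4

Let $\pi_t$ be the probability that $Y_t$ is not flat. Since $Y_t$ has rank $m$ almost surely, Lemma C.5 gives
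$$\pi_{t+n_0}\le(1-c)\pi_t+Cd^{-a}.$$
Together with Lemma D.1, this shows that for all $t\ge t_0(d)$,
$$\pi_t\le Cd^{-a},\qquad\|V_{t+1}-V_t\|_{L^2}\le C\log^2d. \tag{16}$$

Fix such a $t$. Let $t_*$ be the first of the times $t,t+n_0,\dots,t+n_0^2$ at which the state is flat, and put $t_*=t+n_0^2$ if there is none. By Lemma C.5(3), the latter event has probability at most $(1-c)^{n_0}\le d^{-10}$.

We have $t_*=t$ whenever $Y_t$ is flat. The Cauchy–Schwarz inequality and (16) therefore give
$$\mathbb E|V_{t_*}-V_t|\le Cd^{-a/2}\,n_0^2\log^2d=o(h).$$

If $Y_{t_*}$ is flat, apply Proposition C.8 from time $t_*$, with $n'=t+n-t_*=(1-o(1))n$. Outside an event of probability $Cd^{-10}$, the state $Y_{t_*}$ is flat and $V_{t+n}-V_{t_*}=f(H)$. By (16) and $\mathbb Ef(H)^2\le C$, the exceptional event changes the expectation by at most $Cd^{-5}n\log^2d=o(h)$. Thus, uniformly in $t\ge t_0(d)$,
$$\mathbb E[V_{t+n}-V_t]=-h\big(\Psi_m'(0)+o(1)\big).$$

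Sum over consecutive blocks and use (15) and $h=n\varepsilon_d$. This gives
$$2(\lambda_1+\dots+\lambda_m)=-\varepsilon_d\Big(\Gamma(\kappa)\Big(\frac m2\Big)_\kappa-\frac{\delta m}2+o(1)\Big),\qquad1\le m\le k.$$
Subtracting the cases $m=j$ and $m=j-1$ proves the theorem. ∎
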